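# Paying for Memory Once: Near-Optimal Regret for Linear Bandits with Many Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with memory, the reward of an action depends on the $M$ actions before it. Liu and Jia (2026) showed that this adds $\widetilde\Theta(dRSM)$ to the regret, where $d$ is the dimension and $RS$ bounds the mean reward. In recommendation and advertising, however, every user has a separate memory. We ask whether the memory cost is paid once or once per user. We consider $N$ users who share the reward parameter, have their own action sets and memory maps, and arrive in an order chosen by an adaptive adversary. Running the algorithm of Liu and Jia on the pooled data provably pays once per user, that is, $\widetilde\Omega(NdRSM)$. We give an algorithm whose regret over $T$ rounds is $\widetilde O\big((N+d)RSM+\sigma d\sqrt T\big)$, where $\sigma$ is the noise scale, and we prove a matching lower bound. Every user also retains the single-user guarantee. The main tool is a stability property of regularized optimal designs: however the data grow, $O(\log d)$ designs suffice to explore a set to a given accuracy. As a consequence, contextual linear bandits with $N$ recurring contexts can be learned with $\widetilde O(N+d)$ changes of action in total.

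## 1. Introduction

A linear bandit (Abbasi-Yadkori et al. 2011) lets a platform transfer what it learns about one action to all the others through a common parameter. Linear bandits with memory (LBM; Clerici et al. 2023) add the effect of recent decisions: the last $M$ actions determine a known matrix that acts on this parameter. The model is meant to capture boredom and priming in recommendation (Warlop et al. 2018), wear-out in advertising, and the retention of cached items.

The regret of LBM is now known up to logarithmic factors. Clerici et al. (2023) obtained a $T^{3/4}$ rate, and Ann et al. (2026) improved it to a bound containing the term $\sqrt{dMT}$. Liu and Jia (2026) then proved that the minimax regret is $\widetilde\Theta(dRSM+\sigma d\sqrt T)$. Here $R$ bounds the memory matrix, $S$ bounds the parameter, and $\sigma$ is the noise scale. Their algorithm, RSM-LinUCB, replans whenever the determinant of the information matrix doubles. It replans $\widetilde O(d)$ times, and each new plan loses $O(RSM)$ while the memory adjusts.

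All of these results concern a single memory. A platform serves many users, and an advertisement shown to one of them does not tire another. With $N$ users, each change of plan disturbs $N$ memories, so the same analysis gives a memory cost of $\widetilde O(NdRSM)$. This bound is vacuous until the average user has made about $dM$ visits, however large the population is. The same product of workers and dimension appears in known bounds for parallel linear bandits (Chan et al. 2021).

Avoiding the product raises two difficulties. First, users differ, so one user cannot always run an experiment on behalf of another. Yet the data of other users keep arriving, and they can make a user's most informative experiment obsolete $d$ times. Second, an experiment takes more than $M$ visits, and the learner does not control when a user returns. Arrivals may depend on what users were shown, so the useful experiments may be exactly the ones left unfinished. Our starting point is that a well-chosen *distribution* over experiments becomes obsolete only $O(\log d)$ times. This leads to our question:

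> *When many users with separate memories share one reward parameter, is the memory cost $dM$ paid once, or once per user?*

We show that it is paid once, and that each additional user costs only $\widetilde\Theta(RSM)$.

- **We design SDM-Elim (Algorithm 1) in Section 3.** Each user samples blocks of actions from a personal optimal design, regularized by the data of all users. The algorithm does not need to know $N$, the arrival order, or how long a user will stay.

- **We determine the minimax regret up to logarithmic factors in Section 4.** Theorem 1 gives $\widetilde O\big((N+d)RSM+\sigma d\sqrt T\big)$ against adaptive arrivals, together with the single-user bound for every user. **Theorem 2 gives a matching lower bound**, and shows that adaptive arrivals force a factor $\log d$ on the term in $N$. Theorem 3 shows that pooled RSM-LinUCB does incur $\widetilde\Omega(NdRSM)$, so the factor $\min\{N,d\}$ that we gain cannot be recovered by a better analysis of that algorithm.

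- **We give two extensions in Section 5.** If users declare their number of visits and at most $P$ are present at once, the optimal memory cost is $\widetilde\Theta\big((d+\min\{N,Pd\})RSM\big)$. For ordinary linear bandits with $N$ recurring contexts, we reduce the total number of action changes from $\widetilde O(Nd)$ to $\widetilde O(N+d)$.

**Table 1.** Regret bounds with memory length $M\ge1$.

| Users | Algorithm or result | Regret |
|---|---|---|
| $1$ | Liu and Jia (2026) | $\widetilde\Theta(dRSM+\sigma d\sqrt T)$ |
| $N$ | RSM-LinUCB, one copy per user | $\widetilde O(NdRSM+\sigma d\sqrt{NT})$ |
| $N$ | RSM-LinUCB, pooled data | $\widetilde O(NdRSM+\sigma d\sqrt T)$ |
| $N$ | **Ours (upper bound), Theorem 1** | $\widetilde O\big((N+d)RSM+\sigma d\sqrt T\big)$ |
| $N$ | **Ours (lower bound), Theorem 2** | $\Omega\big((N+d)RSM+\sigma d\sqrt T\big)$ |

*Notes.* $T$ counts the visits of all users. Rows two and three come from applying the analysis of Liu and Jia (2026) user by user; they are not stated in that paper.

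## 2. Problem Setup

There are $N$ users, a memory length $M\ge1$, and a horizon $T\ge2$. User $i$ has an action set $\mathcal A_i$ in the unit ball of $\mathbb R^d$, a memory map $A_i:\mathcal A_i^M\to\mathbb R^{d\times d}$ with $\|A_i(s)\|_{\rm op}\le R$, and an initial state in $\mathcal A_i^M$. These are fixed in advance and are revealed by the user's first visit. The state of a user is the list of the last $M$ actions played *for that user*. All users share an unknown parameter $\theta^\star$ with $\|\theta^\star\|_2\le S$.

In round $t$, a user $i_t$ arrives in some state $s_t$. The learner picks $a_t\in\mathcal A_{i_t}$ and observes
$$
y_t=\langle\phi_t,\theta^\star\rangle+\varepsilon_t,\qquad \phi_t=A_{i_t}(s_t)^\top a_t .
$$
Given the past, $i_t$, and $a_t$, the noise $\varepsilon_t$ is zero-mean and $\sigma$-sub-Gaussian. The arrival $i_t$ may depend on $\theta^\star$ and on the entire past, including the learner's actions and rewards.

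Let $T_i$ be the realized number of visits of user $i$. Let $\mathrm{OPT}^i_n$ be the supremum of the total mean reward of $n$ actions played for that user from its initial state. We define
$$
\mathrm{Reg}^i_T=\mathrm{OPT}^i_{T_i}-\sum_{t:\,i_t=i}\langle\phi_t,\theta^\star\rangle,
\qquad
\mathrm{Reg}_T=\sum_{i=1}^N\mathrm{Reg}^i_T .
$$
For $N=1$, this is the model and the regret of Liu and Jia (2026). We write $B=RS$ and $\Delta=BM$. The notation $\widetilde O$ hides logarithmic factors.

**Remark 1 (Finite action sets).** Our upper bounds do not depend on $|\mathcal A_i|$, so we state them for finite action sets. For a general set and each $n\le T$, choose finitely many action sequences of length $n$ whose summed features form an $(R/T)$-net of all such sums. Keep only their actions and those of the initial state. This lowers each $\mathrm{OPT}^i_n$ by at most $B/T$, and so changes the regret by at most $B$.

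## 3. Shared-Design Algorithm

Our algorithm is *Shared-Design Memory Elimination* (SDM-Elim). It divides the visits of each user into blocks, and it makes sure that every block loses only $O(\Delta)$, whatever its length. A user moves on to blocks twice as long once the shared data determine the rewards of all its current blocks to within $\Delta$. Bounding the regret then amounts to counting blocks.

> **Algorithm 1: Shared-Design Memory Elimination**
>
> **Input:** $\delta\in(0,1)$. **Initialize:** an empty ledger for each level $j<J$.
>
> In each round $t$, do the following for the arriving user.
>
> 1. On the first visit, set the user's level to $j=0$, make all level-0 blocks active, and open stage $h=1$ by (2).
> 2. If the user has no block in progress:
>    - While $j<J$ and the user's design is exhausted in the sense of (3): if $h<q$, open stage $h+1$; otherwise promote the user by (4), and open stage 1 if the new level is below $J$.
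>    - If $j<J$, draw from the design until an informative block appears, and start that block. If $j=J$, start any active block.
> 3. Play the next action of the block, observe $y_t$, and update $V_t$ and $\widehat\theta_t$.
> 4. If the block is now finished and is still informative, append it to ledger $j$ and relabel.

**Input and initialization.** Set
$$
\lambda=\frac{R^2}{T},\qquad \Gamma=d\log\Big(1+\frac{T^2}{d}\Big),\qquad \beta=\sqrt\lambda S+\sigma\sqrt{\Gamma+2\log(2/\delta)},
$$
$$
J=\lceil\log_2T\rceil,\qquad L=J+1,\qquad q=\lceil\log_2(2d)\rceil,\qquad \alpha=\frac{\Delta^2}{72\,qL\beta^2}.
$$
The ridge estimator over all rounds is $\widehat\theta_t=V_t^{-1}\sum_{t'\le t}y_{t'}\phi_{t'}$, where $V_t=\lambda I+\sum_{t'\le t}\phi_{t'}\phi_{t'}^\top$.

**Blocks.** For $0\le j\le J$, let $\ell_j=2^jM$. A *level-$j$ block* of a user is a sequence $b$ of $M+\ell_j$ of its actions. As in Clerici et al. (2023), the first $M$ actions only set the state. The feature $x(b)$ is the sum of the features of the last $\ell_j$ actions, so it does not depend on the state in which $b$ is started. The *halves* $b^-$ and $b^+$ of a level-$(j+1)$ block are its first and its last $M+\ell_j$ actions. They satisfy $x(b)=x(b^-)+x(b^+)$.

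**Shared ledgers.** Ledger $j$ is a list of features $x_1,\dots,x_k$ of finished level-$j$ blocks, taken from all users, with labels $z_1,\dots,z_k$. It defines
$$
H_j=\lambda I+\frac1{\ell_j}\sum_{r\le k}x_rx_r^\top,\qquad
\widetilde\theta_j=\frac1{\ell_j}H_j^{-1}\sum_{r\le k}z_rx_r. \tag{1}
$$
A level-$j$ block is *informative* if $\|x(b)\|^2_{H_j^{-1}}>\alpha$ for the current $H_j$.

Suppose that the $k$-th entry is appended in round $t$, and let $2^\nu$ be the largest power of two dividing $k$. To *relabel*, we set the label $z_r$ of each of the last $2^\nu$ entries to the point of the grid $\{nB/T:n\in\mathbb Z,\ |n|\le T^2\}$ nearest to $\langle x_r,\widehat\theta_t\rangle$. Observed block totals would be biased labels, because the arrivals may decide which blocks finish after seeing their noise. The estimator $\widehat\theta_t$ uses every round and is not affected by this selection. Passing it through the labels gives the run a short description, which Lemma 3 needs.

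**Design-triggered updates.** A user at level $j$ has a set $\mathcal X$ of active blocks. To *open stage* $h\in\{1,\dots,q\}$, we set $m_h=d/(2^{h+1}\alpha)$ and compute a distribution on $\mathcal X$,
$$
p\in\arg\max_{p'}\ \log\det\Big(H_j+m_h\,\mathbb E_{b\sim p'}\big[x(b)x(b)^\top\big]\Big),
\qquad \Sigma=m_h\,\mathbb E_{b\sim p}\big[x(b)x(b)^\top\big]. \tag{2}
$$
By Carathéodory's theorem, some maximizer has at most $2d^2$ support points, and we select one by a fixed deterministic rule. The design $p$ and the matrix $\Sigma$ then stay frozen while $H_j$ grows. The design is *exhausted* when
$$
\mathbb E_{b\sim p}\|x(b)\|^2_{(H_j+\Sigma)^{-1}}\le2\alpha. \tag{3}
$$
This test replaces the determinant trigger. It fires only when the new data cover most of this user's own design.

**Promotion.** Let $\mathcal Y$ be the set of level-$(j+1)$ blocks with both halves in $\mathcal X$. If there are none, let $\mathcal Y$ be the set of all level-$(j+1)$ blocks. The user moves to level $j+1$ with active set
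$$
\Big\{b\in\mathcal Y:\ \langle x(b),\widetilde\theta_j\rangle\ge\max_{b'\in\mathcal Y}\langle x(b'),\widetilde\theta_j\rangle-8\Delta\Big\}. \tag{4}
$$

**Remark 2 (Computation).** Each user solves (2) at most $qJ$ times. The active sets can be exponentially large in the block length, and we make no claim of computational efficiency.

## 4. Theoretical Guarantee

### 4.1 Upper Bound of SDM-Elim

The first lemma is deterministic and makes no assumption on how the ledger grows.

**Lemma 1 (Few designs suffice).** *Consider a user at a level $j<J$.*

*(a) While its design is not exhausted, a draw from the design is informative with probability at least $1/(4q)$.*

*(b) When it is promoted, $\|x(b)\|^2_{H_j^{-1}}\le8q\alpha$ for every active level-$j$ block $b$.*

The mass $m_h$ measures how much additional data would be needed to cover the active set. Once a design is exhausted, half of its mass suffices, at the price of an *additive* loss in accuracy. Since the losses add and do not multiply, the mass can be halved $\log_2 d$ times.

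The next lemma converts regret into a number of blocks. Let $\mathcal E$ be the event that $\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta$ for all $t\le T$. Since $\log\det(V_T/\lambda)\le\Gamma$, Theorem 2 of Abbasi-Yadkori et al. (2011) gives $\mathbb P(\mathcal E)\ge1-\delta/2$.

**Lemma 2 (Regret per block).** *On $\mathcal E$, $\mathrm{Reg}^i_T$ is at most $20\Delta$ times the number of blocks started for user $i$.*

Ledger $j$ never has more than
$$K_j=\Gamma\,(1+\ell_j/\alpha)$$
entries (Lemma 4 in Appendix C). It remains to count the *wasted* blocks, which were informative when started but not when finished.

**Lemma 3 (Number of blocks).** *Let $\chi=32qL^2\log(4Nqd^2T^2/\delta)$. With probability at least $1-\delta/2$, for every $j<J$, at most $\chi\,(Nq+K_j)$ level-$j$ blocks are started over all users.*

Lemma 1(a) does not give this directly, since the adversary sees the blocks in progress and can steer the ledger toward them. We show that all designs and ledgers up to level $j$ can be described by $\widetilde O(N+K_j)$ bits, and we take a union bound over descriptions. The resulting event involves only the learner's random numbers, so it covers all arrival and reward sequences at once.

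**Theorem 1 (Upper bound of Algorithm 1).** *For every arrival rule, with probability at least $1-\delta$,*
$$
\mathrm{Reg}_T\le20L\chi\,(Nq+\Gamma)\,RSM+170L\beta\sqrt{qL\chi\Gamma T}
=\widetilde O\big((N+d)RSM+\sigma d\sqrt T\big),
$$
*and simultaneously, for every user $i$,*
$$
\mathrm{Reg}^i_T\le20L(1+\Gamma)\,RSM+170L\beta\sqrt{qL\Gamma T_i}
=\widetilde O\big(dRSM+\sigma d\sqrt{T_i}\big).
$$

The first bound has three parts. The population pays $dRSM$ once to reach the informative states, each user pays $RSM$, and the estimation cost is that of a single learner with $T$ rounds. The second bound says that no user is sacrificed for this. Up to logarithmic factors, each one keeps the guarantee it would have if it were alone.

**Remark 3.** Suppose that every user makes $n$ visits, so that $T=Nn$. The regret per round is then $\widetilde O\big((1+d/N)RSM/n+\sigma d/\sqrt{Nn}\big)$. In a large population, this is small once $n$ exceeds $M$ by logarithmic factors. The bound for pooled RSM-LinUCB needs $n$ to exceed $dM$.

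### 4.2 Lower Bounds

**Theorem 2 (Lower bound for every learner).** *Let $d\ge2$.*

*(a) If $T\ge\max\{2NM,\ dM,\ \sigma^2d^2/(48R^2S^2)\}$, every learner has worst-case expected regret $\Omega\big((N+d)RSM+\sigma d\sqrt T\big)$, even if the arrival order is fixed and known.*

*(b) If $T\ge NdM$, every learner has worst-case expected regret at least $NRSM\log\frac{d+1}2$ under adaptive arrivals, even with identical users and no noise.*

Part (a) matches Theorem 1. Part (b) shows that its logarithmic factors cannot all be removed.

We now turn to *pooled RSM-LinUCB*. This is Algorithm 1 of Liu and Jia (2026), with discount $\gamma=1-1/T$, run with one ridge estimator and one determinant trigger over all rounds. At each visit it acts greedily for the optimistic discounted value function of the visiting user. Write $\lambda'$ for its regularization and
$$
\overline\beta=\sqrt{\lambda'}S+\sigma\sqrt{2\log(1/\delta)+d\log\big(1+TR^2/(\lambda'd)\big)}
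$$
for the bound on its confidence radii.

**Theorem 3 (Lower bound for pooled RSM-LinUCB).** *Let $d\ge2$, $T\ge NdM$, and $\overline\beta\le RS/16$. There is an instance with identical users and round-robin arrivals on which pooled RSM-LinUCB, under any tie-breaking rule, has*
$$
\mathrm{Reg}_T\ge\frac{\sqrt{\lambda'}S}{2\overline\beta}\,N(d-1)RSM .
$$

For the choice $\lambda'=d\sigma^2/S^2$ allowed by their Theorem 1, the ratio $\overline\beta/(\sqrt{\lambda'}S)$ is logarithmic, and the condition on $\overline\beta$ holds for small $\sigma$. The regret is then $\widetilde\Omega(NdRSM)$. In the instance, all users pursue the same optimistic direction, although one of them would suffice to test it.

## 5. Extensions to Declared Sessions and Local Switching

### 5.1 Declared Sessions

Suppose that each user declares $T_i$ on its first visit. Call a user *present* from its first visit to its last, and suppose that at most $P\le N$ users are present at any time. A user who arrives after $\theta^\star$ has been learned can now be served almost exactly, so the memory cost need not grow with $N$ forever.

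**Theorem 4 (Declared sessions).** *Given $N$ and $P$, there is an algorithm that, with probability at least $1-\delta$, satisfies*
$$
\mathrm{Reg}_T=\widetilde O\Big(\big(d+\min\{N,Pd\}\big)RSM+\sigma d\sqrt T\Big).
$$
*If $d\ge2$ and $T\ge\max\{3NM\sqrt d,\ dM,\ \sigma^2d^2/(48R^2S^2)\}$, the same expression without logarithmic factors is, up to a universal constant, a lower bound on the worst-case expected regret of every learner.*

Thus the product of concurrency and dimension is unavoidable when the population turns over about $d$ times, and not before.

### 5.2 Local Switching without Memory

If $A_i\equiv RI$, the model is a contextual linear bandit whose action set takes one of $N$ values, in an adversarial order. A *local switch* is a visit at which the action differs from the one played at the same user's previous visit. The determinant trigger changes the policy $\widetilde O(d)$ times, which bounds the number of local switches by $\widetilde O(Nd)$.

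**Corollary 1.** *Given $N$, there is an algorithm that, with probability at least $1-\delta$, has regret $\widetilde O\big((N+d)RS+\sigma d\sqrt T\big)$ and makes $\widetilde O(N+d)$ local switches.*

When $N\ge d$, the average context therefore sees only polylogarithmically many changes of action.

## 6. Conclusion

With many separate memories, the number of users and the dimension enter the memory cost as a sum. This holds for heterogeneous users and adaptive arrivals, and pooled RSM-LinUCB does not achieve it. Three questions remain open. We have not determined the exact logarithmic factors. We do not know whether the same regret is attainable in time polynomial in the number of memory states. Finally, our blocks use the linearity of the reward, so generalized linear rewards would need a further idea.

## Appendix A. Related Works

**Linear bandits with memory.** Clerici et al. (2023), Ann et al. (2026), and Liu and Jia (2026) all study one memory. We take blocks with a warm-up prefix from the first of these papers. From the last, we take the observation that the starting state affects only $M$ rewards, and the run-length memory map on which our hard instances are built. We know of no earlier regret bound for several interleaved memories.

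**Parallel and delayed exploration.** Chan et al. (2021) bound the burn-in cost of $P$ parallel linear bandit workers with arbitrary contexts by $\widetilde O(Pd)$. Dimakopoulou and Van Roy (2018) observed that concurrent optimistic agents fail to diversify, and Theorem 3 quantifies this effect for LBM. Schlisselberg et al. (2026) obtain a dimension-free penalty for loss-independent delays on one fixed action set, where missing samples of a common design can be replayed. An unfinished block resembles a delayed sample, but our users have different, data-dependent active sets and reach each level at different times. Bhattacharya et al. (2022) reassign jobs among machines that an adaptive adversary deletes, with total recourse nearly linear in the numbers of jobs and deletions. Their problem is the analogue of Lemma 3 for orthogonal features. They solve it by proactive resampling, which we do not use.

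**Limited adaptivity and optimal design.** The determinant trigger is due to Abbasi-Yadkori et al. (2011). Ruan et al. (2021) show that $\widetilde\Omega(d)$ policy changes are needed for near-optimal regret under adversarial contexts. Counting changes state by state was proposed by Bai et al. (2019) in tabular reinforcement learning. Elimination with optimal designs is standard (Lattimore and Szepesvári 2020, Chapter 22). Identity (5) below is the regularized form of the Kiefer–Wolfowitz (1960) condition; see also Camilleri et al. (2021). The halving recursion that follows it is, to our knowledge, new. The union bound in Lemma 3 follows the compression and description-length arguments of Littlestone and Warmuth (1986) and Dwork et al. (2015). The relabeling schedule is the binary-counter scheme of Bentley and Saxe (1980).

## Appendix B. Detailed Proofs

**Proof of Lemma 1.** Identify blocks with their features. Let $H^{(h)}$, $p_h$, and $\Sigma_h$ be the ledger matrix, the design, and the design matrix when stage $h$ is opened. Put
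$$\tau_h=\max_{x\in\mathcal X}\|x\|^2_{(H^{(h)}+\Sigma_h)^{-1}}.$$
Moving $p_h$ toward a point mass cannot increase the objective in (2). Differentiating shows that no $x\in\mathcal X$ has a squared norm above the average under $p_h$. Hence
$$
m_h\tau_h=\operatorname{tr}\big[\Sigma_h(H^{(h)}+\Sigma_h)^{-1}\big]\le d. \tag{5}
$$
In particular, $\tau_1\le d/m_1=4\alpha$.

For $H\succ0$, the function $\Sigma\mapsto\operatorname{tr}[\Sigma(H+\Sigma)^{-1}]=d-\operatorname{tr}[H(H+\Sigma)^{-1}]$ is nondecreasing in the semidefinite order. Taking $H=H^{(h+1)}$ and using (5),
$$
\begin{aligned}
m_{h+1}\tau_{h+1}
&\le\operatorname{tr}\big[(\Sigma_{h+1}+\Sigma_h)(H+\Sigma_{h+1}+\Sigma_h)^{-1}\big]\\
&\le\operatorname{tr}\big[\Sigma_{h+1}(H+\Sigma_h)^{-1}\big]+\operatorname{tr}\big[\Sigma_h(H+\Sigma_h)^{-1}\big]\\
&\le m_{h+1}\tau_h+2\alpha m_h .
\end{aligned}
$$
In the last step, the first term uses $H\succeq H^{(h)}$, and the second uses that $p_h$ is exhausted at $H$. Since $m_h=2m_{h+1}$, we get $\tau_{h+1}\le\tau_h+4\alpha$. Therefore $\tau_h\le4q\alpha$ at every stage.

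For (a), let $H\succeq H^{(h)}$ be the current matrix, and let $Z=\|x\|^2_{(H+\Sigma_h)^{-1}}$ with $x\sim p_h$. Then $Z\le4q\alpha$. If the design is not exhausted,
$$2\alpha<\mathbb EZ\le\alpha+4q\alpha\,\mathbb P(Z>\alpha).$$
The claim follows because $\|x\|^2_{H^{-1}}\ge Z$.

For (b), let $H$ be the matrix at promotion. Since $p_q$ is exhausted,
$$\operatorname{tr}[\Sigma_q(H+\Sigma_q)^{-1}]\le2\alpha m_q=d/2^q\le1/2 .$$
Hence $\Sigma_q\preceq\frac12(H+\Sigma_q)$, that is, $H+\Sigma_q\preceq2H$. It follows that $\|x\|^2_{H^{-1}}\le2\tau_q\le8q\alpha$ on $\mathcal X$. ∎

**Proof of Lemma 2.** Fix a user. Let $G_n$ be the largest total mean reward of $n$ consecutive visits, over all starting states and actions, with $G_0=0$. Changing the starting state alters at most $M$ rewards, each by at most $2B$. Splitting and concatenating sequences therefore give
$$
G_n+G_{n'}-2\Delta\le G_{n+n'}\le G_n+G_{n'}. \tag{6}
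$$
Write $v(b)=\langle x(b),\theta^\star\rangle$. Its maximum over level-$j$ blocks is $G_{\ell_j}$.

Fix a level-$J$ block $b^\star$ that attains $G_{\ell_J}$. Call $b^\star$ and all blocks obtained from it by repeatedly taking halves *reference blocks*. Suppose that a level-$j$ reference block $b$ has $n$ scored visits of $b^\star$ before its scored part and $n'$ after it. By (6),
$$G_n+v(b)+G_{n'}\ge G_{\ell_J}\ge G_n+G_{\ell_j}+G_{n'}-4\Delta,$$
so $v(b)\ge G_{\ell_j}-4\Delta$.

We claim that on $\mathcal E$ the level-$j$ active set contains all level-$j$ reference blocks, and that $v\ge G_{\ell_j}-16\Delta$ on it. At level 0, all blocks are active and $|v|\le\Delta$. Assume the claim at level $j$. At promotion, Lemmas 1(b) and 4 give, for every active $b$,
$$
|\langle x(b),\widetilde\theta_j-\theta^\star\rangle|\le\sqrt{8q\alpha}\cdot3\sqrt L\,\beta=\Delta .
$$
The set $\mathcal Y$ contains the level-$(j+1)$ reference blocks, so it is nonempty, and the estimation error on $\mathcal Y$ is at most $2\Delta$. With $G=G_{\ell_{j+1}}$, every estimate on $\mathcal Y$ is at most $G+2\Delta$, and every reference block has estimate at least $G-6\Delta$. So the reference blocks survive (4). Every survivor has estimate at least $G-14\Delta$, and hence value at least $G-16\Delta$. This proves the claim.

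Played in full from any state, an active level-$j$ block earns at least
$$v(b)-\Delta\ge G_{\ell_j}-17\Delta\ge G_{M+\ell_j}-18\Delta .$$
The visits after its first $n$ would earn at most $G_{M+\ell_j-n}$. By (6), its first $n$ visits therefore earn at least $G_n-20\Delta$. The user's visits split into blocks, the last possibly unfinished, of lengths $n_1,n_2,\dots$. Since $\mathrm{OPT}^i_{T_i}\le G_{T_i}\le\sum_kG_{n_k}$, the lemma follows. ∎

**Proof of Lemma 3.** Call a triple $e=(i,j,h)$ a *slot*. Before the run, generate independent uniform variables $U_{e,1},U_{e,2},\dots$ for every slot. The $n$-th draw in slot $e$, counting rejected draws, is obtained from $U_{e,n}$ by the quantile transform of the slot's design. By Lemma 1(a), the draws in step 2 end almost surely. Fix $j<J$ and put $w=Nq+K_j$.

*Step 1: a short description.* The *summary* of a run lists the following for each level $j'\le j$.

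1. For each user and stage, the length of ledger $j'$ when the stage was opened and when its last block was started. Also, for each user, the length of ledger $j'$ when the user was promoted out of level $j'$.
2. For each entry of ledger $j'$, the user and stage that produced it, and its position in the support of that stage's design.
3. All labels ever written to ledger $j'$, in order.

A blank symbol marks events that did not occur and pads the lists to fixed lengths. Each item takes at most $\Lambda=4Nqd^2T^2$ values. By Lemma 4 and $K_{j'}\le K_j$, each level contributes at most $N(2q+1)+(1+L)K_j\le3Lw$ items. So there are at most $\Lambda^{3L^2w}$ summaries.

Two runs with the same summary have the same active sets, designs, and ledger histories at all levels up to $j$. We see this by induction on the level. Labels change only when an entry is appended, so within a run the state of a ledger is determined by its length. The active sets at level $j'$ are therefore determined by level $j'-1$ and the promotion lengths in item 1. Within level $j'$, the first $k$ entries determine every design opened at ledger length at most $k$. Entry $k+1$ was drawn from one of these designs, so item 2 identifies it. Item 3 supplies the labels.

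*Step 2: a fixed summary.* Fix a summary $\omega$ that arises for some arrivals, rewards, and random numbers. Consider the level-$j$ slots in which, according to $\omega$, a block was started. For each such slot $e$, the summary determines:

- its design $p_e$;
- the ledger matrix $H_e$ at the start of its last block;
- the number $n_e$ of ledger entries that it produced.

Call an index $n$ a *hit* if the block obtained from $p_e$ and $U_{e,n}$ has $\|x\|^2_{H_e^{-1}}>\alpha$. The design $p_e$ is not exhausted at $H_e$. So, for fixed $\omega$, hits are independent and each has probability at least $1/(4q)$, by Lemma 1(a).

Let $Z_\omega$ be the sum over these slots of the index of the $(n_e+1)$-th hit. It is a sum of $\sum_e(n_e+1)\le w$ independent geometric variables. Each such variable $Y$ is stochastically dominated by one plus an exponential variable of mean $4q$, so $\mathbb E\exp(Y/(8q))\le2\exp(1/8)\le\exp(1)$. Markov's inequality gives
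$$
\mathbb P\big(Z_\omega\ge8q(w+u)\big)\le\exp(-u)\qquad\text{for all }u>0. \tag{7}
$$

*Step 3: comparison with the run.* Suppose that the run has summary $\omega$. Consider a hit among the draws of slot $e$ before its last draw. Until the last block of $e$ starts, the ledger matrix is at most $H_e$. The block of this hit was therefore informative when drawn, so it was started. It finished before the last block started, so it was still informative and entered the ledger.

Hence at most $n_e$ hits precede the last draw of $e$, and that draw comes no later than the $(n_e+1)$-th hit. The number of level-$j$ blocks is thus at most $Z_\omega$.

Apply (7) with $u=3L^2w\log\Lambda+\log(2L/\delta)$, and take a union bound over $\omega$ and $j$. The failure probability is at most $\delta/2$, and $8q(w+u)\le\chi w$. ∎

**Proof of Theorem 1.** Work on $\mathcal E$ and the event of Lemma 3. A level-$J$ block is longer than $T$, so each user starts at most one. At a level $j<J$, at most $T/\ell_j$ blocks finish and at most $N$ remain unfinished. The number of level-$j$ blocks is therefore at most
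$$
\min\Big\{N+\frac T{\ell_j},\ \chi\Big(Nq+\Gamma+\frac{\Gamma\ell_j}\alpha\Big)\Big\}
\le\chi(Nq+\Gamma)+\sqrt{\frac{\chi\Gamma T}\alpha}. \tag{8}
$$
Sum over the $L$ levels, multiply by $20\Delta$ as in Lemma 2, and use $\Delta/\sqrt\alpha=\beta\sqrt{72qL}$. This gives the first bound. Its order follows from $\beta\sqrt{\Gamma T}=B\sqrt\Gamma+\widetilde O(\sigma d\sqrt T)$.

Now fix a user $i$ and a level $j<J$. Every block is informative when started. So either ledger $j$ grows while the block is played, or the block itself is appended when it finishes. The user therefore starts at most
$$1+\min\{K_j,\ T_i/\ell_j\}\le1+\Gamma+\sqrt{\Gamma T_i/\alpha}$$
level-$j$ blocks. Summing over levels and applying Lemma 2 gives the second bound. ∎

**Proof of Theorem 2.** (a) Theorem 2 of Liu and Jia (2026) gives the lower bound $\Omega(dRS(M+1)+\sigma d\sqrt T)$ for one user, when $d\ge2$ and $T\ge d\max\{M,1,\sigma^2d/(48R^2S^2)\}$. It applies here if all visits go to one user. Lemma 5 with $Q=1$ and $P=N$ gives the lower bound $NBM/4$. Take the larger of the two.

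(b) Every user has actions $\{0,e_1,\dots,e_d\}$ and starts in the all-zero state. Let $A(s)=Re_ce_c^\top$ if $s=(e_c,\dots,e_c)$, and $A(s)=0$ otherwise. Draw a uniform permutation $\pi$ of $\{1,\dots,d\}$ and set $\theta^\star=Se_{\pi(d)}$. Repeating $e_{\pi(d)}$ earns the most possible at every visit: zero at the first $M$ visits, and $B$ afterwards.

The arrivals proceed in phases $k=0,\dots,d-1$. In phase $k$, the indices $\pi(k+1),\dots,\pi(d)$ are *open*. A user is *parked* if its state is $(e_c,\dots,e_c)$ for an open $c$. The adversary always sends the first user who is not parked, and the phase ends when all users are parked.

If the phases end before round $T$, the remaining visits go to user 1. If they have not ended by round $T$, continue them fictitiously by playing the smallest open index. Let $\tau$ be their total length. No user arrives in state $(e_{\pi(d)},\dots,e_{\pi(d)})$ during the phases, so all rewards in them are zero.

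Let $W_k$ be the number of users parked at $\pi(k)$ at the end of phase $k-1$. The history up to that time depends on $\pi$ only through $\pi(1),\dots,\pi(k-1)$. Hence $\mathbb EW_k=N/(d-k+1)$. Phase 0 lasts at least $NM$ rounds, and phase $k\ge1$ lasts at least $MW_k$ rounds. Since $W_k\le N$ and $T\ge NdM$,
$$\min\{\tau,T\}\ge NM+M\sum_{k=1}^{d-1}W_k .$$
All but $NM$ of these rounds lose $B$. The expected regret is thus at least $NBM\sum_{n=2}^d1/n\ge NBM\log\frac{d+1}2$. ∎

**Proof of Theorem 3.** In episode $k$, the algorithm uses the reward $\phi^\top\overline\theta_k+\overline\beta_k\|\phi\|_{\overline V_k^{-1}}$, clipped to $[-B,B]$. Here $\overline\theta_k$ and $\overline V_k$ are the frozen ridge estimator and matrix, and $0<\overline\beta_k\le\overline\beta$.

Let $\rho=\sqrt{\lambda'}S/\overline\beta\le1$, and choose $\rho\ge\rho_1>\dots>\rho_d\ge\rho/2$. Use the actions and initial state from the proof of Theorem 2(b). Let $A(s)=R\rho_ce_ce_c^\top$ if $s=(e_c,\dots,e_c)$, and $A(s)=0$ otherwise. Let $\theta^\star=Se_d$, and let the noise be zero, which is $\sigma$-sub-Gaussian.

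Playing $e_c$ in state $(e_c,\dots,e_c)$ is a *test* of $c$. All other features are zero. Until $d$ is tested, all rewards vanish and $\overline\theta_k=0$. We have $R\rho_c/\sqrt{\lambda'}\ge B/(2\overline\beta)\ge8$, so the first test of an index starts a new episode at once. An untested index $c$ has optimistic reward $\overline\beta_kR\rho_c/\sqrt{\lambda'}$, which lies in $[8\overline\beta_k,B]$ and is strictly decreasing in $c$. A tested index has optimistic reward at most $\overline\beta_k$.

We claim that, until $d$ is tested, every visitor plays $e_c$ for the smallest untested index $c$. Let $u$ be the optimistic reward of $c$, which is strictly the largest. By induction, the visitor's last action is $e_c$, zero, or a tested basis vector. Number the planning steps from 0.

- Suppose the last action is $e_c$. Repeating it earns $u$ from step $M-1$ on. Any other first action earns zero before step $M$, so it is strictly worse.
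- Otherwise, repeating $e_c$ has value $\gamma^Mu/(1-\gamma)$. A plan that repeats the last action exactly $n$ times, $1\le n\le\infty$, before changing has value at most $\big[(1-\gamma^n)/8+\gamma^{n+M}\big]u/(1-\gamma)$. This is smaller, because $\gamma^M\ge1-M/T\ge1/2$. A plan that changes at once to an action other than $e_c$ earns zero before step $M$ and less than $u$ at step $M$, so it is also worse.

This proves the claim. A test of $c$ needs $M+1$ visits of one user after the test of $c-1$, which takes more than $NM$ rounds under round-robin arrivals. So the first $dNM$ rewards are zero. The optimal sequence earns the maximum $\rho_dB$ at every visit after a user's first $M$. The regret is therefore at least $(d-1)NM\rho_dB$. ∎

**Proof of Theorem 4.** *Upper bound.* If $N\le Pd$, use Theorem 1. Otherwise, start a new episode whenever $\det V_t$ doubles. In episode $k$, use the optimistic reward $u_k=\phi^\top\overline\theta_k+\beta\|\phi\|_{\overline V_k^{-1}}$, clipped to $[-B,B]$. At its first visit in each episode, a user adopts a sequence that maximizes the sum of $u_k$ over its remaining visits.

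Write $r$ for the true mean reward. On $\mathcal E$, we have $u_k\ge r$, there are at most $1+2\Gamma$ episodes, and the sum of $u_k-r$ over all rounds is at most $4B\Gamma+4\beta\sqrt{\Gamma T}$. These facts are derived in the proof of Theorem 1 of Liu and Jia (2026). That derivation uses only the confidence bound, the doubling rule, and the elliptical potential lemma, so it holds for any feature sequence.

Split a user's visits into segments by episode. Let $F_n(s)$ and $F^u_n(s)$ be the best $n$-step totals of $r$ and $u_k$ from state $s$. Each varies by at most $2\Delta$ over $s$. Consider a segment that has $n$ visits, leads from $s$ to $s'$, and leaves $n'$ visits. Let $r_{\rm seg}$ and $u_{\rm seg}$ be its totals. The user's regret is the sum over segments of $F_{n+n'}(s)-F_{n'}(s')-r_{\rm seg}$.

For the last segment, $n'=0$ and $F_n(s)\le F_n^u(s)=u_{\rm seg}$. For any other segment,
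$$
F_{n+n'}(s)-F_{n'}(s')\le F^u_n(s)+2\Delta\le F^u_{n+n'}(s)-F^u_{n'}(s')+4\Delta=u_{\rm seg}+4\Delta .
$$
The owner of such a segment is present when the episode ends, so each episode has at most $P$ of them. Hence
$$\mathrm{Reg}_T\le4P(1+2\Gamma)\Delta+4B\Gamma+4\beta\sqrt{\Gamma T}=\widetilde O\big(PdRSM+\sigma d\sqrt T\big).$$

*Lower bound.* Apply Lemma 5 with $Q=\min\{d-1,\lfloor N/P\rfloor\}$. Then $QP\ge\frac12\min\{N,Pd\}$, and the required horizon is at most $3NM\sqrt d$. Combine this with the single-user lower bound, as in Theorem 2(a). ∎

**Proof of Corollary 1.** Run Algorithm 1 with the artificial memory length
$$M=\max\Big\{1,\ \Big\lceil\frac{\sigma d\sqrt T}{(N+d)B}\Big\rceil\Big\},$$
and make only the constant blocks active at level 0. The two halves of a block overlap, so $\mathcal Y$ always consists of the constant extensions of the active blocks. In the proof of Lemma 2, we can take $b^\star$ constant because rewards do not depend on the state. The other proofs are unchanged.

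Theorem 1 then gives the regret bound. Local switches occur only when a block starts. By (8), the number of blocks is $\widetilde O\big(N+d+\sigma d\sqrt T/(BM)\big)=\widetilde O(N+d)$. ∎

## Appendix C. Technical Lemmas

**Lemma 4 (Ledgers).** *In every run, ledger $j$ receives at most $K_j$ entries, and at most $LK_j$ labels are written to it. On $\mathcal E$, we have $\|\widetilde\theta_j-\theta^\star\|_{H_j}\le3\sqrt L\,\beta$ at all times.*

**Proof.** By the Cauchy–Schwarz inequality, $x(b)x(b)^\top/\ell_j$ is at most the sum of $\phi_t\phi_t^\top$ over the scored rounds of $b$. Different entries use disjoint rounds, so $H_j\preceq V_t$ in every round $t$. Each entry multiplies $\det H_j$ by more than $1+\alpha/\ell_j$. The number $k$ of entries is therefore at most $\Gamma/\log(1+\alpha/\ell_j)\le K_j$. For each of the at most $L$ values of $\nu$, at most $k/2^\nu$ appends write $2^\nu$ labels each. This gives the label count.

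Now let $k_0=0<k_1<\dots<k_n=k$ be the partial sums of the binary expansion of $k$, largest power first, so that $n\le L$. The $k_g$-th append labeled exactly the entries $k_{g-1}+1,\dots,k_g$, and no later append up to the $k$-th touched them. If it occurred in round $t$, then on $\mathcal E$,
$$
\frac1{\ell_j}\sum_{k_{g-1}<r\le k_g}\langle x_r,\widehat\theta_t-\theta^\star\rangle^2\le\|\widehat\theta_t-\theta^\star\|^2_{V_t}\le\beta^2 .
$$
Since $|\langle x_r,\theta^\star\rangle|\le TB$, projecting to the grid increases each error by at most $B/(2T)$. The vector $\eta$ with entries $\eta_r=(z_r-\langle x_r,\theta^\star\rangle)/\sqrt{\ell_j}$ therefore satisfies
$$\|\eta\|_2\le\sqrt L\,\beta+\frac{B}{2\sqrt T}\le\Big(\sqrt L+\frac12\Big)\beta .$$
Let $W$ be the matrix with rows $x_r^\top/\sqrt{\ell_j}$. Then $H_j=\lambda I+W^\top W$ and $\widetilde\theta_j-\theta^\star=H_j^{-1}(W^\top\eta-\lambda\theta^\star)$. Hence $\|\widetilde\theta_j-\theta^\star\|_{H_j}\le\|\eta\|_2+\sqrt\lambda S\le3\sqrt L\,\beta$. ∎

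**Lemma 5 (Generations of users).** *Let $1\le Q\le d-1$, $P\ge1$, and $T\ge QPM(1+\lceil\sqrt Q\rceil)$. There is an instance with $QP$ users and a fixed, known arrival order, with at most $P$ users present at once, on which every learner has worst-case expected regret at least $QPBM/4$.*

**Proof.** Index the coordinates from 0. Draw independent uniform signs $\xi_1,\dots,\xi_Q$ and set
$$
\theta^\star=\frac S{\sqrt2}\Big(e_0+\frac1{\sqrt Q}\sum_{g=1}^Q\xi_ge_g\Big),\qquad a_g^\pm=\frac{e_0\pm e_g}{\sqrt2}.
$$
Generation $g$ consists of $P$ users with actions $\{0,a_g^+,a_g^-\}$ and the all-zero initial state. Let $A(s)=Raa^\top$ if $s=(a,\dots,a)$, and $A(s)=0$ otherwise. Let the noise be zero.

Since $a_g^+\perp a_g^-$, the reward is $\frac B2(1\pm\xi_g/\sqrt Q)$ if the current action and the $M$ before it all equal $a_g^\pm$, and it is zero otherwise. Repeating the better of the two actions earns the most possible at every visit, so no visit has negative regret.

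The generations arrive one after another. Within a generation, every user first makes $M$ visits, and then every user makes $\lceil\sqrt Q\rceil M$ more. Leftover rounds go to the last user.

No reward depends on $\xi_g$ until all users of generation $g$ have made $M$ visits. So, with probability at least $1/2$, the $M$-th action of a given user is not the better action. In that case there are two possibilities.

- The user never receives the top reward. Then each later visit loses at least $B/\sqrt Q$, for a total of at least $BM$.
- The user does receive it. Then the run of the better action began after visit $M$, and the first $M$ visits of that run earned zero. Each of them loses at least $B/2$.

Every user thus has expected regret at least $BM/4$. Summing over the users and choosing the worst signs proves the lemma. ∎
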